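# Reconstructing Graph Classes at the Erdős–Rényi Rate Under the Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive query returns the number of edges of a hidden graph inside a chosen set of vertices. Suppose that the graph has $n$ vertices and belongs to a known family of size $2^H$. We show that $(2+o(1))H/\log_2H$ queries are necessary and sufficient for every monotone class that contains arbitrarily large matchings, and for every hereditary class with $H=n^{\alpha+o(1)}$, $\alpha>1$. The bound is attained by a deterministic two-stage algorithm and by a randomized non-adaptive one, and no adaptive randomized algorithm does better. For example, the cost is asymptotically $dn$ for graphs of fixed maximum degree $d$, $2n$ for trees and for planar graphs, and $(1-1/c)n^2/(2\log_2n)$ for $c$-colorable graphs with fixed $c\ge2$.

The upper bound holds for an arbitrary family of $k$-uniform hypergraphs, $k$ fixed, once $H/n^{k-1}$ exceeds a power of $\log n$. It rests on a counting form of the inverse Littlewood–Offord theorem for polynomials. These results concern query complexity only. For the class of all graphs we also attain the optimal constant with explicit, deterministic, non-adaptive queries and polynomial-time decoding.

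## 1 Introduction and Definitions

To find an arbitrary set of false coins among $H$ coins by predetermined weighings on a spring scale, $(2+o(1))H/\log H$ weighings are necessary [10] and sufficient [18]. All logarithms are to base 2. This paper shows that the same expression governs the search for a graph in a wide range of classes, with $H$ now the logarithm of the size of the class.

Fix $k\ge2$. Let $V=\{1,\dots,n\}$, let $E$ be the set of $k$-subsets of $V$, and put $\ell=\log n$. A *$k$-graph* is a vector $G\in\{0,1\}^E$, and a graph is a 2-graph. For an array $M$ indexed by $E$ and a set $W\subseteq V$, write
$$M(W)=\sum_{e\subseteq W}M_e .$$
The *additive query* $W$ returns $G(W)$. A *uniform query* is a uniformly random subset of $V$. The hidden $G$ belongs to a known family $\mathcal G$, and $H=\log|\mathcal G|$. Asymptotic statements refer to $n\to\infty$, and constants may depend on $k$.

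Classes are closed under isomorphism, and the family associated with a class consists of its members on $V$. A class is *hereditary* if it is closed under induced subgraphs, and *monotone* if it is closed under all subgraphs.

**Definition 1.1** *A family is* reconstructible at the Erdős–Rényi rate *if it has both of the following properties.*

(A) *A deterministic algorithm identifies every $G\in\mathcal G$ in two stages. The first consists of $(2+o(1))H/\log H$ predetermined queries. The second consists of $o(H/\log H)$ queries, chosen together after the first answers are known.*

(B) *A randomized non-adaptive algorithm with $(2+o(1))H/\log H$ queries identifies each $G\in\mathcal G$ with probability $1-o(1)$.*

*The rate is* optimal *for the family if*

(C) *every adaptive randomized algorithm that identifies each $G\in\mathcal G$ with probability at least $1/2$ makes at least $(2-o(1))H/\log H$ queries in the worst case.*

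Grebinski and Kucherov [14] found the order of magnitude of the complexity for several classes. Their bounds are $dn/2$ and $24dn$ for maximum degree $d$, and $\Theta(n)$ for trees. For all graphs, their non-adaptive bounds are $n^2/(2\log n)$ and $2n^2/\log n$. They also observed that knowing the chromatic number does not change the order of magnitude.

Later work treated degenerate graphs [13], graphs with a given number of edges [6], and weighted hypergraphs [4]. For a given number of false coins, the leading constant 2 is attained adaptively [3], and by random weighings when the false coins are random [11]. Mazzawi [19] gave an adaptive polynomial-time algorithm for graphs with a given number of edges. A bound in terms of the number of edges is generally not tight for a class. For graphs without 4-cycles, for example, it loses a factor of order $\log n$.

Our main result is that *every* family of $k$-graphs with $H\ge n^{k-1}\log^Cn$ is reconstructible at the Erdős–Rényi rate, where $C$ depends only on $k$. No symmetry or closure property is assumed. An additional argument for sparse graphs extends this to all monotone graph classes that contain arbitrarily large matchings. We prove that the rate is optimal for these monotone classes, and for hereditary classes of $k$-graphs with $H=n^{\alpha+o(1)}$, $\alpha>k-1$.

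Apart from the class of all graphs, we do not determine the constant for algorithms that are both deterministic and fully non-adaptive. For these we prove the upper bound $(4+o(1))H/\log H$ when $H\ge n^{k-1}\log^Cn$.

The probabilistic argument of [14] uses Sperner's theorem, as in the lemma of Erdős [9], to bound the probability that a random query confuses two vectors. For $k$-graphs the answer is a polynomial of degree $k$ in the query. General anticoncentration bounds for polynomials [8, 20] cannot go below $n^{-1/2}$, whereas we need $H^{-1/2+o(1)}$, which may be as small as $n^{-k/2+o(1)}$. Stronger bounds are known for quadratics under structural hypotheses [7, 16, 17]. We instead count the exceptional polynomials, a viewpoint taken for linear forms in [12].

The proof borrows decoupling from [8] and maximal dissociated sets from [5, 24]. The passage to short lists adapts an idea of Zyablov and Pinsker [25]. The lower bounds follow Moser's second moment argument, as presented in [14], with the marginal entropies serving as a potential in the manner of [23].

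Section 2 analyzes uniform queries. Section 3 proves the reconstruction theorems, and Section 4 applies them to particular classes. The estimates for sparse graphs and the second moment calculation are in the appendices.

## 2 Uniform Queries

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|a\|$ be the distance from $a$ to the nearest integer, and put $\chi(a)=\exp(2\pi ia)$. We will use
$$\cos^2(\pi a)\le2^{-\|a\|^2}.\tag{1}$$

**Definition 2.1** *The* bias *of $M\in\mathbb T^E$ is $|\mathbb E\,\chi(M(W))|$, where $W$ is uniform. The* spectrum *is the set of all $M$ of bias at least $2^{-\ell^2}$.*

**Definition 2.2** *For a set $\mathcal S$ of arrays with entries in $\mathbb T$, let $\operatorname{cov}_\rho(\mathcal S)$ be the logarithm of the least number of arrays such that each member of $\mathcal S$ is entrywise within $\rho$ of one of them.*

Thus $\operatorname{cov}_\rho(\mathcal S)$ is the number of bits needed to describe a member of $\mathcal S$ to accuracy $\rho$. We first show that members of the spectrum have short descriptions.

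### 2.1 Covering the Spectrum

It is convenient to begin with multilinear forms. Let $T$ be a $\nu\times\dots\times\nu$ tensor of order $k\ge1$ over $\mathbb T$, and put
$$\beta(T)=\mathbb E\,\chi\bigl(T(x_1,\dots,x_k)\bigr).$$
Here all coordinates of $x_1,\dots,x_k$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. If $T_1,\dots,T_\nu$ are the slices of $T$ along the last index, then
$$\beta(T)=\mathbb E_x\prod_v\cos^2\bigl(\pi T_v(x)\bigr),\qquad x=(x_1,\dots,x_{k-1}).\tag{2}$$
In particular, $0\le\beta(T)\le1$. The induction on $k$ has to keep track of several multiples of $T$, so we define
$$\mathcal S_k(h,s)=\{T:\ \beta(2^iT)\ge2^{-h}\text{ for }i=0,\dots,s\}.$$
This set is closed under negation.

**Lemma 1** *For each $k\ge1$ there is a constant $c_k$ with the following property. If $h\ge2$ and $s\ge0$ are integers, $0<\rho<1$, and $\log\nu$, $s$ and $\log(1/\rho)$ are all at most $h$, then*
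$$\operatorname{cov}_\rho\bigl(\mathcal S_k(h,s)\bigr)\le h^{c_k}\bigl(\nu^{k-1}+(2^s\rho)^{-2}\bigr).$$

**Proof:** Let $k=1$. By (1) and (2), $\sum_v\|2^iT_v\|^2\le h$ for every $i\le s$. Suppose that $\|T_v\|>\rho$. Doubling doubles any norm below $1/4$, so either $\|2^iT_v\|\ge1/4$ for some $i\le s$, or $\|2^sT_v\|>2^s\rho$. The number of such $v$ is therefore at most $16h(s+1)+h(2^s\rho)^{-2}$. We record their positions and approximate values, using $O(h)$ bits each, and replace the other entries by zero.

Now let $k\ge2$ and $T\in\mathcal S_k(h,s)$. Put
$$r=(h+1)(2h+1)+4,\qquad B=12(2h+1)r.$$

*Step 1: assigning levels to slices.* For $0\le i\le s$ let
$$A_i=\Bigl\{x:\ \sum_v\|2^iT_v(x)\|^2\le h+1\Bigr\}.$$
By (1) and (2), $\Pr(A_i)\ge2^{-h-1}$. Define $\eta_v>0$ by
$$\eta_v^2=\frac1\nu+\sum_{i=0}^s\mathbb E\bigl[\|2^iT_v(x)\|^2\bigm|x\in A_i\bigr].$$
Then
$$\sum_v\eta_v^2\le1+(h+1)^2.\tag{3}$$
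Call $v$ *heavy* if $\eta_v>1/B$. By (3) there are $h^{O(1)}$ heavy indices. Every other $v$ has a *level* $t_v$, the largest integer with $2^{t_v}\eta_v\le1/B$. Since $\eta_v\ge\nu^{-1/2}$, we have $0\le t_v\le h$. Maximality of $t_v$ and (3) give
$$\sum_{v\text{ not heavy}}4^{-t_v}\le4B^2\sum_v\eta_v^2=h^{O(1)}.\tag{4}$$

*Step 2: any $r$ slices of level $t$ have a nontrivial combination, with coefficients in $\{-1,0,1\}$, that lies in $\mathcal S_{k-1}(r,s+t)$.*

Let $R$ be the set of their indices, and take independent copies $x^{(0)},\dots,x^{(s+t)}$ of $x$. For $S\subseteq R$ put
$$T_S=\sum_{v\in S}T_v,\qquad Z_S=\sum_{i=0}^{s+t}2^iT_S(x^{(i)}).$$
The event that $x^{(i)}\in A_{\min(i,s)}$ for all $i$ has probability at least $2^{-(h+1)(2h+1)}=2^{4-r}$.

Condition on this event. Each $\|2^iT_v(x^{(i)})\|$ with $v\in R$ then has mean at most $2^t\eta_v\le1/B$. For $i>s$ this uses $\|2^ia\|\le2^{i-s}\|2^sa\|$. The sum of these norms over $i$ and $v$ has mean at most $1/12$, so it is at most $1/6$ with conditional probability at least $1/2$. In that case $\operatorname{Re}\chi(Z_S)\ge1/2$ for all $S$ simultaneously.

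Removing the conditioning, we obtain
$$2^{1-r}\le\mathbb E\Bigl|2^{-r}\sum_{S\subseteq R}\chi(Z_S)\Bigr|^2=4^{-r}\sum_{S,S'}\ \prod_{i=0}^{s+t}\beta\bigl(2^i(T_S-T_{S'})\bigr).$$
The terms with $S=S'$ contribute $2^{-r}$. Hence for some $S\ne S'$ the product is at least $2^{-r}$, and so is each of its factors. Then $T_S-T_{S'}$ is the required combination.

*Step 3: describing $T$.* At each level $t$, choose a maximal set of slices with no nontrivial $\{-1,0,1\}$-combination in $\mathcal S_{k-1}(r,s+t)$, and call them *basic*. By Step 2 there are fewer than $r$ basic slices at each level. By maximality, every other slice $T_v$ of level $t$ is a $\{-1,0,1\}$-combination of them plus a remainder in $\mathcal S_{k-1}(r,s+t)$. We record:

1. the heavy and basic slices to accuracy $\rho/(2r)$, using $h^{O(1)}\nu^{k-1}$ bits;
2. the status, level and coefficients of each slice, using $h^{O(1)}\nu$ bits;
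3. each remainder to accuracy $\rho/2$.

These data determine $T$ to accuracy $\rho$. The induction hypothesis applies to the remainders with $r$ in place of $h$. Together with (4), it bounds the cost of item 3 by
$$\sum_{v\text{ not heavy}} r^{c_{k-1}}\bigl(\nu^{k-2}+4^{1-t_v}(2^s\rho)^{-2}\bigr)\le h^{O(1)}\bigl(\nu^{k-1}+(2^s\rho)^{-2}\bigr).\qquad\square$$

To return to additive queries, let $V_1,\dots,V_k$ be disjoint sets of vertices. Let $T$ consist of the entries $M_e$ for which $e$ has one vertex in each $V_j$. Fix the part of $W$ outside these sets, and apply the Cauchy–Schwarz inequality once for each $V_j$. The resulting $k$-fold difference removes every monomial that misses some $V_j$. What remains is $T(x_1,\dots,x_k)$, where $x_j$ is the difference of two independent uniform $(0,1)$-vectors. This does not depend on the fixed part of $W$, so
$$\operatorname{bias}(M)^{2^k}\le\beta(T).\tag{5}$$

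**Theorem 1** *There is a constant $c=c(k)\ge1$ such that, for large $n$, every $K\subseteq V$ and $n^{-2k}\le\rho<1$, the restrictions of the members of the spectrum to the $k$-subsets of $K$ satisfy*
$$\operatorname{cov}_\rho\le\bigl(|K|^{k-1}+\rho^{-2}\bigr)\ell^{\,c}.$$

**Proof:** A random partition of $K$ into $k$ parts puts the vertices of a given $k$-set in different parts with probability $k!/k^k$. Hence there are $O(\ell)$ partitions such that every $k$-subset of $K$ is split in this way by one of them. For each partition, pad the corresponding tensor with zeros to side length $|K|$. By (5) it lies in $\mathcal S_k(\lceil2^k\ell^2\rceil,0)$. Apply Lemma 1 to each of these tensors. □

### 2.2 Counting Concentrated Polynomials

By the lemma of Erdős, a linear form that takes some value with probability $\rho$ has $O(\rho^{-2})$ nonzero coefficients. In higher degree, the same exponent governs the length of a description.

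**Corollary 1** *For large $n$ and $n^{-k}\le\rho\le1$, the number of $D\in\{-1,0,1\}^E$ with $\max_a\Pr(D(W)=a)\ge\rho$ is at most*
$$2^{(n^{k-1}+\rho^{-2})\ell^{c+1}}.$$

**Proof:** Fourier inversion gives $\rho\le\int_{\mathbb T}\operatorname{bias}(\theta D)\,d\theta$. So the set of $\theta$ for which $\theta D$ is in the spectrum has measure at least $\rho/2$. For fixed $\theta$, the set of $\theta'$ with $\|2(\theta-\theta')\|\le\rho/8$ has measure $\rho/4$. We can therefore choose $\theta D$ and $\theta'D$ in the spectrum so that $\tau=\theta-\theta'$ satisfies $\|2\tau\|>\rho/8$.

The points $-\tau,0,\tau$ are then more than $\rho/16$ apart. Consequently, approximations of $\theta D$, $\theta'D$ and $\tau$ to accuracy $\rho/100$ determine $D$. Theorem 1 bounds the number of such approximations. □

### 2.3 From Pairs to Lists

A union bound over pairs of candidates costs $2H$ bits, which is twice what we can afford. We therefore consider long tuples. Put $L=\lfloor\ell/k\rfloor$ and fix $n^{-k}\le\rho\le1/4$. For a tuple $(G_0,\dots,G_L)$ and $\theta\in\mathbb T^L$, let
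$$M^\theta=\sum_{i=1}^L\theta_i(G_i-G_0).$$

**Definition 2.3** *For $1\le j\le L$, the tuple is* $j$-degenerate *if $M^\theta$ is in the spectrum for some $\theta$ with $\|\theta_j\|>\rho$.*

**Lemma 2** *Suppose that for each $j$, and each choice of the $G_i\in\mathcal G$ with $i\ne j$, at most $2^{H'}$ choices of $G_j\in\mathcal G$ give a $j$-degenerate tuple. Take*
$$m=\left\lceil\frac{(L+1)H+\ell}{L\log\frac1{3\rho}}\right\rceil$$
*independent uniform queries. With probability at least $1-1/n$, no vector of answers is shared by more than $L2^{H'}$ members of $\mathcal G$.*

**Proof:** Suppose that a tuple is not $j$-degenerate for any $j$. Then
$$\Pr\bigl(G_0(W)=\dots=G_L(W)\bigr)\le\int_{\mathbb T^L}\operatorname{bias}(M^\theta)\,d\theta\le(2\rho)^L+2^{-\ell^2}\le(3\rho)^L.$$
There are $2^{(L+1)H}$ tuples. With probability at least $1-1/n$, every tuple whose members agree on all $m$ queries is therefore $j$-degenerate for some $j$. Let $\mathcal F$ be the set of members with a given answer vector. Counting its tuples gives $|\mathcal F|^{L+1}\le L|\mathcal F|^L2^{H'}$. □

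The following observation is used to count degenerate tuples.

**Lemma 3** *Fix the $G_i$ with $i\ne j$, and suppose that $\|\theta_j\|>\rho$. An approximation $\tilde\theta$ of $\theta$ to accuracy $\rho/(8L)$, together with an approximation of $M^\theta_e$ to accuracy $\rho/4$, determines whether $e$ is an edge of $G_j$.*

**Proof:** The given approximation of $M^\theta_e$ is within $3\rho/8$ of $M^{\tilde\theta}_e$. The two possible values of $M^{\tilde\theta}_e$ are at distance $\|\tilde\theta_j\|>7\rho/8$. □

Recording $\tilde\theta$ takes $O(\ell^2)$ bits.

## 3 Reconstructing Monotone and Hereditary Classes

We first establish the bound to be matched. The distance between two $k$-graphs is the number of $k$-sets on which they differ. Appendix B proves the following.

**Proposition 1** *Suppose that $H\ge n$, and that $2^{(1-o(1))H}$ members of $\mathcal G$ lie within distance $H^{1+o(1)}$ of a single $k$-graph. Then* (C) *holds.*

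This applies at once to a family with $H\ge n$ that is closed under deletion of edges. A member with $t$ edges has $2^t$ spanning subgraphs, so $t\le H$. Members of a hereditary class can have many more than $H$ edges, and for these we have to find a suitable center.

**Lemma 4** *A hereditary class of $k$-graphs with $H=n^{\alpha+o(1)}$, $\alpha>k-1$, satisfies the hypothesis of Proposition 1.*

**Proof:** Write $H(z)$ for the logarithm of the number of members on $z$ vertices. Fix a small $\varepsilon>0$ and a set $Z$ of $z=\lfloor n^{1-\varepsilon}\rfloor$ vertices. Let $G$ be uniform in $\mathcal G$, and let $S$ be its restriction to the $k$-sets that meet $Z$.

Those $k$-sets are covered by $\lceil n/z\rceil^{k-1}$ sets of $kz$ vertices. The logarithm of the number of possible values of $S$ is therefore at most
$$\lceil n/z\rceil^{k-1}H(kz)=n^{\alpha-\varepsilon(\alpha-k+1)+o(1)}=o(H).\tag{6}$$

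Let $e$ be disjoint from $Z$, and form $Z'$ by adding $z-k$ vertices of $Z$ to $e$. Every other $k$-subset of $Z'$ meets $Z$. Writing $\operatorname{Ent}$ for Shannon entropy, we get
$$\operatorname{Ent}(G_e\mid S)\le\operatorname{Ent}\bigl(G_e\bigm|G_f:\ f\subseteq Z',\,f\ne e\bigr)\le H(z)\Big/\binom zk.$$
The last inequality follows from the chain rule, because the distribution of $G$ is invariant under permutations of the vertices.

Predict each $G_e$ by its most likely value given $S$. The probability of error is at most $\operatorname{Ent}(G_e\mid S)$. So the expected distance from $G$ to the prediction is at most
$$R=H(z)\binom nk\Big/\binom zk\le n^{\alpha+k\varepsilon+o(1)}.$$
At least half of the family is within distance $2R$ of its prediction, and by (6) there are only $2^{o(H)}$ predictions. One of them is thus within distance $2R$ of $2^{(1-o(1))H}$ members. Finally, let $\varepsilon$ tend to zero sufficiently slowly. □

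We now give the upper bound for arbitrary families. The constant $c$ is that of Theorem 1.

**Theorem 2** *Fix $k\ge2$. Every family of $k$-graphs with $H\ge n^{k-1}\ell^{c+3}$ is reconstructible at the Erdős–Rényi rate, and independent uniform queries achieve* (B). *Moreover, $(4+o(1))H/\log H$ independent uniform queries distinguish all its members simultaneously with probability $1-o(1)$.*

**Proof:** Choose $\rho^{-2}=H/\ell^{c+3}$, so that $\log(1/\rho)=(\frac12-o(1))\log H$. By Theorem 1 and Lemma 3, the hypothesis of Lemma 2 holds with
$$H'\le(n^{k-1}+16\rho^{-2})\ell^c+O(\ell^2)=O(H/\ell^3).$$
Thus, with probability $1-o(1)$, a set of $(2+o(1))H/\log H$ uniform queries leaves a list of $2^{O(H/\ell^3)}$ candidates, whatever the answers are.

Next, every nonzero $D\in\{-1,0,1\}^E$ satisfies
$$\Pr(D(W)\ne0)\ge2^{-k}.\tag{7}$$
To see this, take $e$ with $D_e\ne0$ and fix $W\setminus e$. The alternating sum of $D(W)$ over the $2^k$ choices of $W\cap e$ is $\pm D_e$, so some choice gives a nonzero value.

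By (7) and a union bound over pairs, $O(H/\ell^3+\ell)$ further uniform queries distinguish all members of any given list with probability $1-o(1)$. Fixing a successful first stage, and a successful second stage for each list, proves (A). Drawing both stages independently in advance proves (B).

For the last assertion, take $m=\lceil(2H+\ell)/\log(1/\rho)\rceil$ queries and consider the nonzero differences $D$ of members of $\mathcal G$. By Corollary 1, only $2^{O(H/\ell^2)}$ of them have $\Pr(D(W)=0)\ge\rho$. The probability that some difference vanishes on all the queries is at most
$$2^{O(H/\ell^2)}(1-2^{-k})^m+2^{2H}\rho^m=o(1).\qquad\square$$

Trees and bounded degree graphs have $H=\Theta(n\log n)$, just below the range of Theorem 2. The next theorem, proved in Appendix A, covers them.

**Theorem 3** *Fix positive integers $a$ and $b$. Let $\mathcal G$ be a family of graphs, each with at most $n\ell^a$ edges and no subgraph $K_{b,b}$. If $H/(n\log\ell)\to\infty$, then $\mathcal G$ is reconstructible at the Erdős–Rényi rate.*

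Combining these results gives the sharp bound.

**Theorem 4** *Properties* (A), (B) *and* (C) *all hold for:*

1. *every monotone class of graphs that contains arbitrarily large matchings;*
2. *every hereditary class of $k$-graphs with $H=n^{\alpha+o(1)}$, $\alpha>k-1$;*
3. *every family that satisfies the hypotheses of Theorem 2 or Theorem 3 and whose members have at most $H^{1+o(1)}$ edges.*

**Proof:** Property (C) follows from Proposition 1, with the help of Lemma 4 in case 2. Properties (A) and (B) follow directly from Theorems 2 and 3 in cases 2 and 3.

In case 1, the matchings alone give $H\ge(\frac12-o(1))n\ell$. If the class contains every $K_{b,b}$, then $H\ge\lfloor n^2/4\rfloor$ and Theorem 2 applies. Otherwise the class excludes a fixed $K_{b,b}$. We use Theorem 2 for those $n$ with $H\ge n\ell^{c+3}$. For the other $n$, every member has at most $H<n\ell^{c+3}$ edges, and Theorem 3 applies. □

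## 4 Case Studies

In this section the *cost* of a class is the common asymptotic value $2H/\log H$ in (A), (B) and (C).

### 4.1 General Graphs

The cost is $n^2/(2\log n)$. For this class we can dispense with both randomness and the second stage, which closes the factor of 4 left in [14].

**Theorem 5** *There is an explicit set of $(1+o(1))n^2/(2\log n)$ non-adaptive queries from which every graph on $n$ vertices can be reconstructed in deterministic polynomial time.*

**Proof:** We apply Lindström's construction [18] to both sides of a bipartite graph, with unequal weights. Put
$$r=\lfloor\ell-4\log\ell\rfloor,\qquad a=\lfloor r/2-r^{2/3}\rfloor.$$
Let $\mathcal X$ consist of the subsets of $\{1,\dots,r\}$ with more than $a$ elements. Its size is $N=(1-o(1))2^r$.

For a function $f$ on subsets of $\{1,\dots,r\}$, put $\Delta_xf=\sum_{y\subseteq x}(-1)^{|x\setminus y|}f(y)$. Given $x\in\mathcal X$ and $w\le2^a$, choose $w$ subsets of $x$ whose complements in $x$ have even size. Let $f_{x,w}(y)$ indicate whether $y\cap x$ is one of them. Then $\Delta_xf_{x,w}=w$, and $\Delta_zf_{x,w}=0$ unless $z\subseteq x$.

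Consider disjoint sets of $aN$ left vertices and $2N$ right vertices. Label the left vertices $(x,2^j)$ with $x\in\mathcal X$ and $0\le j<a$. Label the right vertices $(x',1)$ and $(x',2^a)$ with $x'\in\mathcal X$. Let $A_y$ and $B_y$ be the sets of left and right vertices, respectively, whose functions equal 1 at $y$. The number of edges between $A_y$ and $B_{y'}$ is
$$G(A_y\cup B_{y'})-G(A_y)-G(B_{y'}).$$
All these numbers are obtained with $4^r+2^{r+1}$ queries.

Apply $\Delta_x$ in $y$ and $\Delta_{x'}$ in $y'$. The $2a$ possible edges whose labels have sets $(x,x')$ receive the coefficients $1,2,\dots,2^{2a-1}$. Any other edge that contributes has sets $(\bar x,\bar x')\ne(x,x')$ with $\bar x\supseteq x$ and $\bar x'\supseteq x'$. Proceeding in decreasing order of $|x|+|x'|$, we subtract the known contributions and read off a binary expansion. This determines $2aN^2$ pairs, or $(1-o(1))\ell$ pairs per query.

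Finally, partition $V$ into intervals of length $aN$, and separately into intervals of length $2N$. In each partition the last interval may be shorter. Use the scheme whenever an interval of the first kind lies entirely before one of the second kind. This takes $(1+o(1))n^2/(2\ell)$ queries. The remaining pairs $u<v$ have $v-u<(a+2)N$. There are $O(n^2/\ell^3)$ of them, and we query each separately. □

### 4.2 c-Colorable Graphs and Other Dense Classes

By [1, 2], every hereditary class with arbitrarily large members has a parameter $r\in\{1,2,\dots,\infty\}$ such that $H=(1-1/r+o(1))n^2/2$. When $r\ge2$, Theorem 4 gives the cost
$$\Bigl(1-\frac1r\Bigr)\frac{n^2}{2\log n}.$$
For $c$-colorable graphs, $r=c$. So knowing that a graph is $c$-colorable, for a fixed $c\ge2$, saves asymptotically a fraction $1/c$ of the queries.

Similarly, the $k$-graphs with no copy of a fixed $F$ have $H=(\pi(F)+o(1))\binom nk$, where $\pi(F)$ is the Turán density [21]. If $\pi(F)>0$, their cost is $2\pi(F)\binom nk/(k\log n)$.

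### 4.3 Bounded Degree Graphs, Trees and Planar Graphs

Let $d\ge1$ be fixed. Graphs of maximum degree $d$ have $H\sim\frac12dn\log n$, so their cost is $dn$. The $d$-degenerate graphs have $H\sim dn\log n$, so their cost is $2dn$.

Trees and Hamiltonian cycles have $H\sim n\log n$. Case 3 of Theorem 4 gives the cost $2n$ for both. The two-stage algorithm for Hamiltonian cycles in [14] uses $14n$ queries.

A proper minor-closed class has at most $n!\,2^{O(n)}$ members on $n$ vertices [22]. If it contains all paths, its cost is therefore $2n$ as well. In particular, planar graphs cost asymptotically the same as Hamiltonian paths.

### 4.4 Graphs Without 4-Cycles

Here $H=\Theta(n^{3/2})$ by [15]. The cost is $4H/(3\log n)$, which is $\Theta(n^{3/2}/\log n)$. The bound of [6], which uses only the number of edges, gives $O(n^{3/2})$.

### 4.5 Threshold Graphs

This hereditary class shows that the condition $\alpha>1$ for graphs in Theorem 4 cannot be omitted. It has $H\sim n\log n$, so $2H/\log H\sim2n$. However, a threshold graph is determined by its degrees, and these are found from the $n+1$ queries $V$ and $V\setminus\{v\}$.

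## 5 Remarks

Two questions remain open. The first is whether the short second stage can be removed without introducing randomness. For families covered by both Theorem 2 and Theorem 4, the deterministic non-adaptive constant lies between 2 and 4, and we do not know its value even for bipartite graphs. The second concerns computation. Except in Theorem 5, our algorithms decode by exhaustive search, and it would be interesting to know which classes admit polynomial-time decoding at the Erdős–Rényi rate.

## Appendix A

This appendix proves Theorem 3. Throughout, $k=2$ and $\rho=n^{-1/2}\ell^{\gamma}$, where $\gamma$ is a sufficiently large constant.

**Lemma 5** *Under the assumptions of Theorem 3, the hypothesis of Lemma 2 holds with $H'=O(n\log\ell)$.*

**Proof:** Fix the $G_i$ with $i\ne j$. Let $G_j$ complete a $j$-degenerate tuple, with witness $M=M^\theta$. We will describe $G_j$ in $O(n\log\ell)$ bits.

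The union $\Gamma$ of the graphs in the tuple has at most $n\ell^{a+1}$ edges, and $M$ vanishes outside $\Gamma$. Put $\Delta=\ell^{a+c+2}$ and $\sigma=\rho/4$. Let $K$ be the set of vertices of degree greater than $\Delta$ in $\Gamma$, so that $|K|\le2n/\ell^{c+1}$. By Theorem 1, $O(n)$ bits specify $K$ and the entries of $M$ inside $K$ to accuracy $\sigma$.

Call a pair *significant* if it is not contained in $K$ and its entry in $M$ has norm greater than $\sigma$. For a set $X\subseteq V$ and $u\in X$, let $Y_u$ consist of the vertices $v\notin X\cup K$ such that $uv$ is significant and $u$ is the only $\Gamma$-neighbor of $v$ in $X$. Say that $X$ *captures* these pairs $uv$. Applying (5), (2) and (1) to the disjoint sets $X$ and $\bigcup_uY_u$ gives
$$2^{-4\ell^2}\le\prod_{u\in X}\frac{1+2^{-\sigma^2|Y_u|}}2\le\prod_{u\in X}\Bigl(1-\tfrac14\min(1,\sigma^2|Y_u|)\Bigr).$$
Hence $\sum_u\min(1,\sigma^2|Y_u|)\le16\ell^2$. It follows that a set of at most $16\ell^2$ vertices meets all but $16\ell^2/\sigma^2$ of the captured pairs.

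If each vertex joins $X$ independently with probability $1/(2\Delta)$, a given significant pair is captured with probability at least $1/(4\Delta)$. So $O(\Delta\ell)$ sets capture all significant pairs. There is therefore a set $U$ of $O(\Delta\ell^3)$ vertices that meets all but $O(\Delta\ell^3/\sigma^2)$ significant pairs. For large enough $\gamma$, $O(n)$ bits specify $U$, the significant pairs that miss $U$, and the values of $G_j$ on those pairs.

Next we record the neighbors in $U$ of every vertex of $G_j$. Since $G_j$ contains no $K_{b,b}$, at most $b|U|^b$ vertices have $b$ or more such neighbors, and listing them with their neighborhoods in $U$ takes $\ell^{O(1)}$ bits. Each other vertex takes $O(\log\ell)$ bits.

On every remaining pair we know $M$ to accuracy $\sigma$, because the pair either lies in $K$ or is not significant. After recording $\tilde\theta$, we recover $G_j$ by Lemma 3. □

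The resulting lists are too long to be resolved by (7) alone, so we use a different second stage.

**Lemma 6** *There is a random set of $O((J+n)/\ell)$ non-adaptive queries, with distribution depending only on $n$ and $J$, that distinguishes the members of any given family of at most $2^J$ graphs with probability $1-o(1)$.*

**Proof:** Let $A$ be the adjacency matrix of $G$, and let $x,y$ be the indicator vectors of sets $X,Y$. As noted in [14], five queries give
$$y^{\mathsf T}Ax=G(X\triangle Y)+G(X)+G(Y)-2G(X\setminus Y)-2G(Y\setminus X).$$
Take $m=\lceil C(J+n)/\ell\rceil$ independent uniform pairs $(x_i,y_i)$, where $C$ is a large constant. By [9], a vector with $s\ge1$ nonzero entries is orthogonal to a uniform $(0,1)$-vector with probability at most $\min(\frac12,s^{-1/2})$.

With probability $1-o(1)$, every nonzero vector in $\{-1,0,1\}^n$ has nonzero product with at least $m/4$ of the $x_i$. Indeed, there are at most $(2n+1)^{\sqrt n}$ such vectors with $s\le\sqrt n$, and each fails with probability at most $\exp(-m/8)$. There are at most $3^n$ others, and each fails with probability at most $2^mn^{-3m/16}$.

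Fix $x_1,\dots,x_m$ with this property. Let $D$ be a difference of two adjacency matrices with $t\ge1$ nonzero rows. The vectors $Dx_i$ have at least $tm/4$ nonzero entries altogether, so at least $m/8$ of them have at least $t/8$ nonzero entries each. The probability that $y_i^{\mathsf T}Dx_i=0$ for every $i$ is thus at most
$$\min\bigl(\tfrac12,\sqrt{8/t}\bigr)^{m/8}.$$
Since $D$ is symmetric, only $2^{O(n^{2/3})}$ differences have $t\le n^{1/3}$. The family has at most $2^{2J}$ other differences. In both ranges the union bound tends to zero. □

By Lemmas 2 and 5, with probability $1-o(1)$, a set of $(2+o(1))H/\ell$ uniform queries leaves only lists of size $2^{O(n\log\ell)}$. Lemma 6 resolves any such list with $O(n\log\ell/\ell)=o(H/\ell)$ queries. Since $n\le H=O(n\ell^{a+1})$, we have $\log H\sim\ell$. Properties (A) and (B) now follow as in the proof of Theorem 2. This proves Theorem 3. □

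## Appendix B

This appendix proves Proposition 1. Let $\mathcal F\subseteq\mathcal G$ be the subfamily within distance $R=H^{1+o(1)}$ of a $k$-graph $G^*$. Suppose, for some fixed $\varepsilon>0$, that an algorithm succeeds with probability at least $1/2$ using
$$m=\lfloor(2-\varepsilon)H/\log H\rfloor$$
queries. We may assume that it always makes exactly $m$ queries. By fixing its random choices, we obtain a deterministic algorithm that is correct on at least half of $\mathcal F$.

Take $G$ uniform in $\mathcal F$, and let $X_e$ indicate that $G_e\ne G^*_e$. Up to a known constant, the answer to a fixed query is $Y=\sum_ea_eX_e$ with $|a_e|\le1$. Put $p_e=\mathbb EX_e$ and $q_e=\mathbb E[X_e\mid Y]$. Both $\sum_ep_e$ and $\sum_eq_e$ are at most $R$, and $Y-\mathbb EY=\sum_ea_e(q_e-p_e)$. By Cauchy–Schwarz,
$$(Y-\mathbb EY)^2\le\sum_e(\sqrt{q_e}+\sqrt{p_e})^2\,\sum_e(\sqrt{q_e}-\sqrt{p_e})^2\le4R\sum_e(\sqrt{q_e}-\sqrt{p_e})^2.$$
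The relative entropy between Bernoulli distributions with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. Taking expectations, we obtain
$$\operatorname{Var}Y\le4R\sum_eI(X_e;Y),\tag{8}$$
where $I$ denotes mutual information.

Let $Y_1,\dots,Y_m$ be the answers. The derivation of (8) used only $\sum_eX_e\le R$, so it applies to $Y_i$ conditionally on the earlier answers $Y_{<i}$. By the chain rule,
$$\sum_i\mathbb E\operatorname{Var}(Y_i\mid Y_{<i})\le4R\sum_e\operatorname{Ent}(X_e)=O(R^2\ell).$$
The last estimate holds because there are at most $n^k$ variables $X_e$ and their means sum to at most $R$.

Let $\xi_i$ be $Y_i$ minus the integer nearest to $\mathbb E[Y_i\mid Y_{<i}]$. The integer vector $\xi$ determines the answers one after another, and $\mathbb E\sum_i\xi_i^2=O(R^2\ell+m)$. By Markov's inequality, at least a quarter of the members of $\mathcal F$ are both identified correctly and satisfy $\sum_i\xi_i^2=O(R^2\ell+m)$. These members have distinct vectors $\xi$.

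A ball of radius $r$ in $\mathbb R^m$ contains at most $\bigl(O(1+r^2/m)\bigr)^{m/2}$ integer points, by comparison with the volume of a ball of radius $r+\sqrt m/2$. Since $R^2\ell/m=H^{1+o(1)}$, it follows that
$$(1-o(1))H\le2+\frac m2\log O\!\left(1+\frac{R^2\ell}m\right)\le\Bigl(1-\frac\varepsilon2+o(1)\Bigr)H.$$
This is impossible for large $n$. □
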